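# Minimax rates for the empirical dynamics of sparse longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Yao (2010) described a smooth random process by a first order differential equation with varying coefficient $\beta$ and drift process $Z$. For sparse noisy data they bounded the estimation errors of its components by one common rate, involving eigenvalue spacings and the remainder of the Karhunen–Loève expansion. We prove oracle inequalities that are of smaller order for every process and need neither eigenvalue spacings nor a smooth design density. We then determine the exact minimax rates for every Hölder smoothness $s>2$ and every polynomial decay of the remainder. There are three different rates. The coefficient $\beta$ has a univariate rate. The rate for the covariance of $Z$ changes form at $s=2+\sqrt5$. For the variance of $Z$ and the coefficient of determination, $K$ principal components reduce the effective sample size to $n/K^2$. The estimators adapt to the unknown decay with no logarithmic loss.

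## 1. Introduction

Growth records and bid histories contain few measurements per subject, yet the questions asked of them often concern velocities. Functional data methods answer such questions by pooling subjects [Yao, Müller and Wang (2005), Liu and Müller (2009)]. Müller and Yao (2010) split the velocity of a Gaussian process into a term linear in the current level and a drift term. Their main asymptotic result, Theorem 3, gives $L^2$ rates for the components of this decomposition. It assumes five derivatives and never yields a rate faster than $n^{-1/4}$.

Later work treated nonlinear dynamics [Verzelen, Tao and Müller (2012)], direct smoothing of the covariance of the derivative process [Dai, Müller and Tao (2018)] and diffusion models with nondifferentiable paths [Mohammadi, Santoro and Panaretos (2024), Aue, Hörmann and Ofner (2026)]. For direct smoothing of a surface with $s$ derivatives, the benchmark is the bivariate rate $n^{-(s-2)/(2s+2)}$ for a second derivative [Stone (1982)]. Yan and Yao (2026) obtained minimax rates for the undifferentiated covariance and its eigenfunctions over sieve approximation classes. Closest in method are Koltchinskii and Rangel (2013) and Koltchinskii, Lounici and Tsybakov (2016). The latter estimate a smooth covariance of rank $K$ at the rate $(K/n)^{s/(2s+1)}$ from paths observed in white noise. None of these papers gives minimax rates for empirical dynamics.

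We obtain these rates for all quantities in Theorem 3 of Müller and Yao (2010). The rates for the varying coefficient and the drift covariance are always polynomially faster than the bivariate benchmark. The drift variance is the diagonal of a kernel, so it is not controlled by Hilbert–Schmidt bounds. Its rate beats the benchmark exactly when the remainder decays with an exponent larger than $2(s-2)$.

Several tools are borrowed. These are median-of-means estimation over nets [see Lugosi and Mendelson (2019)], minimization of a complexity functional over a confidence set [Donoho (1988)] and singular value truncation bounds as in the low-rank papers above. Operator norms of submatrices and chi-square bounds for Gaussian covariance mixtures are used as in work on spiked models [Cai, Ma and Wu (2015)].

The data are
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}$$
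Subjects are i.i.d., and the $X_i$ are copies of a process $X$ on $[0,1]$ with mean $\mu$ and covariance $G$. The errors are i.i.d. with mean zero and unknown variance $\sigma^2$. The trajectory, the errors and the design $(N_i,T_{i1},\dots,T_{iN_i})$ are mutually independent.

Section 2 introduces the targets and Section 3 states the results. Section 4 compares them with earlier bounds, and Section 5 is a discussion. Preliminary formulas, estimators, auxiliary results and proofs are in Appendices A.1–A.4.

## 2. Empirical dynamics

### 2.1. Principal components and remainders

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $G$, with any choice of orthonormal eigenfunctions $\phi_k$. If $G$ is twice continuously differentiable, then $G^{(1,1)}=\sum_k\lambda_k\phi_k'\otimes\phi_k'$, with uniform convergence [Kadota (1967)]. The remainders are
$$R_{K,\nu}(t)=\sum_{k>K}\lambda_k\{\phi_k^{(\nu)}(t)\}^2,\qquad R^*_{K,\nu}=\sum_{k>K}\lambda_k\phi_k^{(\nu)}\otimes\phi_k^{(\nu)},\qquad \nu=0,1.$$

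### 2.2. The dynamic equation and its components

Put $v(t)=G(t,t)$, $\gamma(t)=G^{(1,0)}(t,t)=v'(t)/2$ and $w(t)=G^{(1,1)}(t,t)$. The equation of Müller and Yao (2010) is
$$X'(t)-\mu'(t)=\beta(t)\{X(t)-\mu(t)\}+Z(t),$$
where $Z(t)$ is uncorrelated with $X(t)$, and independent of it in the Gaussian case. The varying coefficient, the drift variance and the coefficient of determination are
$$\beta=\gamma/v,\qquad V=w-\gamma^2/v,\qquad R^2=\gamma^2/(vw). \tag{2}$$
The covariance of $Z$ is
$$G_z(t,u)=G^{(1,1)}(t,u)-\beta(t)G^{(0,1)}(t,u)-\beta(u)G^{(1,0)}(t,u)+\beta(t)\beta(u)G(t,u). \tag{3}$$

## 3. Asymptotic properties

We write $\|\cdot\|$ for the $L^2$ norm on the interval or the square, and $\mathcal E(\hat F)=(E\|\hat F-F\|^2)^{1/2}$ for the risk of an estimator of $F$. Fix $s>2$ and $L\ge20$, and set
$$d=\lceil s\rceil-1,\qquad g=\frac{s-2}{2s+1}.$$
The norm $\|\cdot\|_{C^s}$ is the largest of the sup norms of all derivatives of order at most $d$ and the $(s-d)$-Hölder constants of those of order $d$. Let $\mathcal P(s)$ be the class of models (1) satisfying the following conditions.

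**(A1)** $N\le L$ and $P(N\ge2)\ge1/L$. Given $N\ge2$, the pair $(T_1,T_2)$ has a density on $[0,1]^2$ with values in $[1/L,L]$. Also $\sup_tEX^4(t)+E\varepsilon^4\le L$.

**(A2)** $\|\mu\|_{C^s}\le L$ and $\|G\|_{C^s}\le L$.

**(A3)** $v(t)\ge1/L$ and $w(t)\ge1/L$ for all $t$.

Fourth moments and positivity of the pair density are not listed by Müller and Yao (2010), but their covariance smoother relies on both. We do not use their conditions on derivatives of the design densities or on eigenvalue spacings.

**Theorem 1.** *The estimators of Appendix A.2, which depend only on the data, $s$ and $L$, satisfy on $\mathcal P(s)$*
$$\mathcal E(\hat\beta)\le Cn^{-(s-1)/(2s+1)}, \tag{4}$$
$$\mathcal E(\hat G^{(1,1)})+\mathcal E(\hat G_z)\le C\inf_{K\ge1}\big\{(K/n)^g+\|R^*_{K,1}\|\big\}, \tag{5}$$
$$\mathcal E(\hat w)+\mathcal E(\hat V)+\mathcal E(\hat R^2)\le C\min\Big[n^{-\frac{s-2}{2s+2}},\ \inf_{K\ge1}\big\{(K^2/n)^g+\|R_{K,1}\|\big\}\Big], \tag{6}$$
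*where $C$ depends only on $s$ and $L$.*

To study optimality, fix $0\le a<\infty$ and let $\mathcal P(s,a)$ be the subclass on which

**(A4)** $\|R_{K,0}\|+\|R_{K,1}\|\le LK^{-a}$ for all $K\ge1$.

Put $\theta=\min\{1,(s-2)/a\}$, with $\theta=1$ for $a=0$. With $s_0=2+\sqrt5$, define
$$\zeta_n=\begin{cases}n^{-g},&s<s_0,\\ n^{-g}\sqrt{\log n},&s=s_0,\\ n^{-\frac{s(s-2)+\theta(s-1)}{s(2s+1)+\theta(3s+1)}},&s>s_0.\end{cases}$$

**Theorem 2.** *As $n\to\infty$,*
$$\inf_{\hat F}\sup_{\mathcal P(s,a)}\mathcal E(\hat F)\asymp\begin{cases}n^{-(s-1)/(2s+1)},&F=\beta,\\ \zeta_n,&F=G^{(1,1)}\text{ or }G_z,\\ n^{-(s-2)/\{2s+1+\min(1,2\theta)\}},&F=w,\ V\text{ or }R^2,\end{cases}$$
*with constants depending only on $s,a,L$. The estimators of Theorem 1 attain these rates for all $a$ simultaneously, and attain the rates for $\theta=1$ on all of $\mathcal P(s)$. The lower bounds hold already for centered Gaussian processes, standard normal errors, independent uniform times and any fixed $N\in[2,L]$.*

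## 4. Application to covariances with five derivatives

For $s=5$, Müller and Yao (2010) bound the errors for $\beta$, $G_z$, $V$ and $R^2$ in probability by $\alpha_n+\|R_{K,0}\|+\|R_{K,1}\|$, where
$$\alpha_n=K\Big(\frac1{\sqrt n\,h_1^2}+h_1^2\Big)+\Big(\sum_{k\le K}\frac1{\mathrm{gap}_k}\Big)\Big(\frac1{\sqrt n\,h_0}+h_0^2\Big)\ge2Kn^{-1/4}.$$
Here $h_0,h_1$ are bandwidths and $\mathrm{gap}_k$ is the smallest of the first $k$ eigenvalue spacings. If the remainder is of order $K^{-a}$, this bound is at best $n^{-a/(4a+4)}$. The table lists the exponents of $1/n$.

| Decay | Müller–Yao, at best | Bivariate benchmark | $\beta$ | $G_z$ | $V$, $R^2$ |
|---|---|---|---|---|---|
| $a=3$ | 3/16 | 1/4 | 4/11 | 19/71 | 1/4 |
| $a=6$ | 3/14 | 1/4 | 4/11 | 17/63 | 1/4 |
| $a=12$ | 3/13 | 1/4 | 4/11 | 16/59 | 6/23 |
| bounded rank | 1/4 | 1/4 | 4/11 | 3/11 | 3/11 |

The new bounds are of strictly smaller order for every fixed process and every sequence $K(n)$. For $\beta$ and $G_z$ they are always $o(n^{-1/4})$. For $V$ and $R^2$ they are $O(n^{-1/4})$, which is $o(\alpha_n)$ when $K\to\infty$. Along a subsequence with $K$ constant, the earlier bound tends to zero only if the rank is at most $K$, and then (6) gives $n^{-3/11}$.

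Theorem 1 in the arXiv version of Dai, Müller and Tao (2018) displays the sup norm rate $(\log n/n)^{1/3}$ for $G^{(1,1)}$, with the stochastic term of the undifferentiated smoother. By Theorem 2 for $w$, no estimator has this rate uniformly on $\mathcal P(s)$ when $s<8$.

## 5. Discussion

The three rates have different sources. The error variance is constant, so it disappears when smoothed squared observations are differentiated. This makes $\beta$ essentially a univariate problem. For $G_z$, nonnegative definiteness bounds the nuclear norm of every frequency block of $G$. Below $s_0$ the hardest blocks couple equal frequencies, and above $s_0$ they couple unequal ones. For $V$, many components that are individually too weak to detect add up on the diagonal, which produces the factor $K^2$.

Our estimators differ from the plug-in estimators of Müller and Yao (2010). They require $s$ and $L$. Except for $\hat\beta$, they search over exponentially large nets, and we make no claim of computational efficiency. The lower bounds are minimax statements and do not exclude faster convergence at a particular process. Designs with growing $N$ are not treated.

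## Appendix

Constants $c,C>0$ depend only on $s,L$, and also on $a$ in the proof of Theorem 2. Except in Lemma 1, $n$ is taken large; smaller $n$ are covered by enlarging $C$. Kernels are identified with operators. We write $\sigma_i(\cdot)$ for singular values, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. For matrices, $\|\cdot\|$ is the Frobenius norm.

### A.1. Preliminary formulas

Let $\Theta$ be the set of pairs $\vartheta=(\mu,G)$ satisfying (A2), with $G$ symmetric and nonnegative definite, each together with a choice of eigenbasis. Put $\Gamma_\vartheta=G+\mu\otimes\mu$. Then $\|\Gamma_\vartheta\|_{C^s}\le C$, and $\Gamma_\vartheta-R^*_{K,0}$ is nonnegative definite of rank at most $K+1$.

*Wavelets.* Take a sufficiently regular orthonormal wavelet basis on $[0,1]$ [Cohen, Daubechies and Vial (1993); Cohen (2003), Chapter 3]. Let $Q_j$ project onto level $j\ge0$, where level $0$ consists of the coarse scaling functions. Level $j$ has at most $C2^j$ functions, supported on intervals of length at most $C2^{-j}$. For $j\ge1$ they are orthogonal to polynomials of degree at most $d$. Moreover,
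$$\|f\|^2+\|f'\|^2\asymp\sum_{j\ge0}4^j\|Q_jf\|^2,\qquad \sum_{j\ge1}4^j\|Q_jf\|^2\le C\|f'\|^2. \tag{7}$$
The second relation follows from the first by Poincaré's inequality. Applying (7) in each variable gives, for $\nu_1,\nu_2\in\{0,1\}$,
$$\|\Phi^{(\nu_1,\nu_2)}\|^2\le C\sum_{j,k\ge0}4^{j+k}\|Q_j\Phi Q_k\|^2,\qquad \sum_{j,k\ge1}4^{j+k}\|Q_jR^*_{K,0}Q_k\|^2\le C\|R^*_{K,1}\|^2. \tag{8}$$
For $j\le k$, Taylor expansion in the second variable bounds each wavelet coefficient of $Q_j\Gamma_\vartheta Q_k$ by $C2^{-ks-(j+k)/2}$. Hence
$$\|Q_j\Gamma_\vartheta Q_k\|\le C2^{-ks},\qquad \operatorname{tr}(Q_k\Gamma_\vartheta Q_k)\le C2^{-ks}. \tag{9}$$
For nonnegative definite $F$, factoring through $F^{1/2}$ gives
$$\|Q_jFQ_k\|_*^2\le\operatorname{tr}(Q_jFQ_j)\operatorname{tr}(Q_kFQ_k). \tag{10}$$
If $A-A_1$ has rank at most $r$, then $\sigma_{r+i}(A)\le\sigma_i(A_1)$. Therefore, for $\tau>0$,
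$$\sum_i\min\{\sigma_i^2(A),\tau^2\}\le r\tau^2+\min\{\|A_1\|^2,\tau\|A_1\|_*\},\qquad \|A\|_*\le r\|A\|_{\rm op}+\|A_1\|_*. \tag{11}$$

*Local kernels.* Let $I$ be the dyadic interval of length $2^{-k}$ containing $t$. For $\nu=0,1$, let $\kappa^\nu_{k,t}$ be the polynomial of degree at most $d$ on $I$, extended by zero, such that $\langle p,\kappa^\nu_{k,t}\rangle=p^{(\nu)}(t)$ for every polynomial $p$ of degree at most $d$. By scaling, $|\kappa^\nu_{k,t}|\le C2^{k(\nu+1)}$. If $f$ and $\Phi$ have $C^s$ norm at most $C$, Taylor's formula gives
$$|\langle f,\kappa^\nu_{k,t}\rangle-f^{(\nu)}(t)|\le C2^{-k(s-\nu)},\qquad |\langle\Phi,\kappa^\nu_{k,t}\otimes\kappa^\nu_{k,t}\rangle-\Phi^{(\nu,\nu)}(t,t)|\le C_02^{-k(s-2\nu)}. \tag{12}$$
Since $\int\kappa^1_{k,t}=0$, we have $\langle\phi,\kappa^1_{k,t}\rangle^2\le C2^k\int_I(\phi')^2$. Thus
$$\langle R^*_{K,0},\kappa^1_{k,t}\otimes\kappa^1_{k,t}\rangle\le C2^k\int_IR_{K,1}. \tag{13}$$

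The nodes of level $k$ are $t_b=(b-1/2)/D_k$, $1\le b\le D_k=2d\,2^k$. Abbreviate $\kappa_b=\kappa^1_{k,t_b}$. The supports have bounded overlap, so for $u\in\mathbb R^{D_k}$ with Euclidean norm $|u|$,
$$\Big\|\sum_bu_b\kappa_b\Big\|^2\le C2^{3k}|u|^2,\qquad \Big\|\sum_bu_b\kappa_b\otimes\kappa_b\Big\|^2\le C2^{6k}|u|^2. \tag{14}$$
On $I$, the function $h_k(t)=\langle\Phi,\kappa^1_{k,t}\otimes\kappa^1_{k,t}\rangle$ is a polynomial of degree at most $2d-2$. As $I$ contains $2d$ equispaced nodes,
$$\sup_I|h_k|\le C\max_{t_b\in I}|h_k(t_b)|. \tag{15}$$

### A.2. Estimation procedures

*Pilot fits.* Only the first two measurements of subjects with $N_i\ge2$ are used. Given $\mathbf T_i=(T_{i1},T_{i2})=(t,u)$, the responses $Y_{i1}$, $Y_{i1}^2$ and $Y_{i1}Y_{i2}$ have bounded variances and means
$$m_1=\mu(t),\qquad m_2=v(t)+\mu^2(t)+\sigma^2,\qquad m_3=G(t,u)+\mu(t)\mu(u).$$
Partition $[0,1]^2$ into $\ell^2$ equal squares, $\ell=\lceil n^{1/4}\rceil$. For each square, let $z$ be a vector of three affine functions orthonormal in $L^2$ of that square, extended by zero. Let $\mathbf S=n^{-1}\sum_{i:N_i\ge2}z(\mathbf T_i)z(\mathbf T_i)^T$. Call the square good if the eigenvalues of $\mathbf S$ lie in $[1/(2L^2),2L]$. Define $\tilde m_q$, $q=1,2,3$, as the affine least squares fit on good squares and zero elsewhere.

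Let $k_n=\lfloor(\log_2n)/(2s+1)\rfloor$. With $\kappa^\nu=\kappa^\nu_{k_n,t}$, set
$$\hat\mu_\nu(t)=\langle\tilde m_1,\kappa^\nu\otimes1\rangle,\qquad \hat v(t)=\langle\tilde m_3,\kappa^0\otimes\kappa^0\rangle-\hat\mu_0^2(t),$$
$$\hat\gamma(t)=\tfrac12\langle\tilde m_2,\kappa^1\otimes1\rangle-\hat\mu_0(t)\hat\mu_1(t).$$
Before further use, $\hat\mu_\nu$ and $\hat\gamma$ are truncated to $[-L,L]$, and $\hat v$ to $[1/L,L]$.

*A confidence set.* By a net we mean a $1/4$-net of the unit sphere of a $p$-dimensional space with at most $9^p$ points. Form the following collections $\mathcal F$ of test functions, omitting zero functions.

(a) For each $j\le k\le k_n$: all $f_1\otimes f_2$, with $f_1,f_2$ in nets for the ranges of $Q_j,Q_k$.

(b) For each $k\le k_n$ and $1\le p\le D_k$: all $f\otimes f$ with $f=\sum_{b\in S}u_b\kappa_b$, where $S$ is any set of $p$ nodes and $u$ runs through a net for $\mathbb R^S$.

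(c) For each $k\le k_n$: all $\sum_bu_b\kappa_b\otimes\kappa_b$, with $u$ in a net for $\mathbb R^{D_k}$.

Put $x_{\mathcal F}=\log|\mathcal F|+2\log n$, which is $O(n^{1/5})$. Split the subjects into $\lceil8x_{\mathcal F}\rceil$ equal groups, discarding leftovers, and compute $\tilde m_3$ within each group. Let $\hat m_{\mathcal F}(f)$ be the median of the values $\langle\tilde m_3,f\rangle$. For a large constant $C_*$, define
$$\mathcal C=\big\{\vartheta\in\Theta:\ |\langle\Gamma_\vartheta,f\rangle-\hat m_{\mathcal F}(f)|<C_*\|f\|\sqrt{x_{\mathcal F}/n}\ \text{ for all }\mathcal F\text{ and }f\in\mathcal F\big\}.$$

*Selection.* Define two measures of complexity by
$$\Psi_1^2(\vartheta)=\sum_{0\le j\le k}4^{j+k}\sum_i\min\{\sigma_i^2(Q_j\Gamma_\vartheta Q_k),2^k/n\},\qquad \Psi_2(\vartheta)=\inf_{K\ge1}\{(K^2/n)^g+\|R_{K,1}\|\}.$$
For $q=1,2$, let $\hat\vartheta_q$ minimize $\Psi_q$ over $\mathcal C$ to within $1/n$, with $\hat\vartheta_q=(0,0)$ if $\mathcal C$ is empty. The choice can be made measurably. Indeed, the constraints are strict, so one may restrict to a countable subset of $\Theta$ whose image under the finitely many maps $\langle\Gamma_\vartheta,f\rangle,\Psi_1,\Psi_2$ is dense in the image of $\Theta$. Set
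$$\hat G^{(\nu_1,\nu_2)}=\Gamma_{\hat\vartheta_1}^{(\nu_1,\nu_2)}-\hat\mu_{\nu_1}\otimes\hat\mu_{\nu_2},\qquad \hat w(t)=\Gamma_{\hat\vartheta_2}^{(1,1)}(t,t)-\hat\mu_1^2(t),$$
with $\hat w$ truncated to $[1/L,L]$. Substitution in (2) and (3) defines $\hat\beta,\hat V,\hat R^2$ and $\hat G_z$.

### A.3. Auxiliary results

**Lemma 1.** *For all $n\ge1$, $q=1,2,3$ and $f\in L^2([0,1]^2)$, we have $E\langle\tilde m_q-m_q,f\rangle^2\le C\|f\|^2/n$.*

In the next three lemmas, $\vartheta$ and $\bar\vartheta$ are any two elements of $\mathcal C$. We put $\Phi=\Gamma_\vartheta-\Gamma_{\bar\vartheta}$, and let $H_k$ be the symmetric matrix with entries $\langle\Phi,\kappa_{b_1}\otimes\kappa_{b_2}\rangle$.

**Lemma 2.** *The true pair $(\mu,G)$ lies in $\mathcal C$ with probability at least $1-1/n$. For $j\le k\le k_n$ and every set $S$ of $p\ge1$ nodes of level $k$,*
$$\|Q_j\Phi Q_k\|_{\rm op}^2\le C(2^k+\log n)/n, \tag{16}$$
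$$\|(H_k)_{SS}\|_{\rm op}^2\le C2^{6k}\{p\log(eD_k/p)+\log n\}/n, \tag{17}$$
$$\sum_b(H_k)_{bb}^2\le C2^{6k}(2^k+\log n)/n. \tag{18}$$

**Lemma 3.** *For $\nu_1,\nu_2\in\{0,1\}$, we have $\|\Phi^{(\nu_1,\nu_2)}\|\le C\{\Psi_1(\vartheta)+\Psi_1(\bar\vartheta)+n^{-g}\}$.*

**Lemma 4.** *The function $h(t)=\Phi^{(1,1)}(t,t)$ satisfies*
$$\|h\|\le C\min\{n^{-(s-2)/(2s+2)},\ \Psi_2(\vartheta)+\Psi_2(\bar\vartheta)\}.$$

### A.4. Technical proofs

**Proof of Lemma 1.** On its square, $\ell\le|z|\le\sqrt7\,\ell$. The eigenvalues of $E\mathbf S$ lie in $[L^{-2},L]$. By Bernstein's inequality applied entrywise, a square fails to be good with probability at most $Ce^{-cn/\ell^2}\le C/n$. Since $m_q$ is bounded, such squares contribute at most $C/n$ to the expected squared $L^2$ bias.

Now condition on the design. On a good square, $m_q$ is within $C\ell^{-2}$ of an affine function. The expected fitted coefficients differ from those of this function by at most
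$$C\ell^{-2}n^{-1}\sum_i|z(\mathbf T_i)|\le C\ell^{-3}\operatorname{tr}\mathbf S\le C\ell^{-3}.$$
The squared $L^2$ bias over all good squares is therefore at most $C\ell^{-4}\le C/n$. The coefficient vectors of different squares are conditionally independent, with covariance matrices of operator norm at most $C/n$. The Cauchy–Schwarz inequality for the bias and Bessel's inequality for the variance give the result. ∎

**Proof of Lemma 2.** For large $C_*$, Lemma 1 and Markov's inequality show that each group estimate of $\langle m_3,f\rangle$ has error below $C_*\|f\|\sqrt{x_{\mathcal F}/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-x_{\mathcal F}}$. There are fewer than $n$ collections, so the total failure probability is at most $1/n$.

For two elements of $\mathcal C$, we have $|\langle\Phi,f\rangle|\le2C_*\|f\|\sqrt{x_{\mathcal F}/n}$ for every test function. The collections (a), (b) and (c) have log-cardinality at most $C2^k$, $Cp\log(eD_k/p)$ and $C2^k$. Maximization over nets recovers operator norms and Euclidean norms within a factor $2$. Together with (14), this gives (16)–(18). ∎

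**Proof of Lemma 3.** By (8) and symmetry, it suffices to bound $\sum_{j\le k}4^{j+k}\|Q_j\Phi Q_k\|^2$. Each block has rank at most $C2^j$. By (16), the terms with $2^k<\log n$ thus total at most $C(\log n)^6/n\le Cn^{-2g}$.

For all other terms, $\|Q_j\Phi Q_k\|_{\rm op}^2\le C2^k/n$. This follows from (16) if $k\le k_n$, and from (9) if $k>k_n$. Put $A=Q_j\Gamma_\vartheta Q_k$ and $\bar A=Q_j\Gamma_{\bar\vartheta}Q_k$. Weyl's inequality gives $\sigma_{2i}(A-\bar A)\le\sigma_{2i-1}(A-\bar A)\le\sigma_i(A)+\sigma_i(\bar A)$, so
$$\|A-\bar A\|^2\le C\sum_i\big[\min\{\sigma_i^2(A),2^k/n\}+\min\{\sigma_i^2(\bar A),2^k/n\}\big].$$
Multiply by $4^{j+k}$ and sum. ∎

**Proof of Lemma 4.** Let $h_k$ be as in (15). By (12), $\|h-h_k\|_\infty\le C_02^{-k(s-2)}$. For $2^k\asymp n^{1/(2s+2)}$, (15) and (18) give $\|h_k\|\le C2^{3k}/\sqrt n$, which proves the first bound. For $2^k\asymp n^{1/(2s+3)}$, (15) and (17) with $p=1$ give $\|h_k\|_\infty\le C2^{3k}\sqrt{\log n/n}$. Hence
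$$\|h\|_\infty\le Cn^{-(s-2)/(2s+3)}. \tag{19}$$

For the second bound we estimate the level sets of $h$. Fix $K,\bar K\ge1$ and let $r=K+\bar K+2$. Let $\rho=R_{K,1}+\bar R_{\bar K,1}$ be the sum of the corresponding remainders of $\vartheta$ and $\bar\vartheta$. Its dyadic maximal function $\rho^*$ satisfies $\|\rho^*\|\le2\|\rho\|$ by Doob's inequality. With large constants $C_1,C_2$, put
$$x_*=C_1(r^2/n)^g,\qquad A_x=\{t:\ |h(t)|>x,\ C_2\rho^*(t)\le x\}.$$

Let $x\ge x_*$ be such that $A_x$ is nonempty. Take the smallest integer $k$ with $C_02^{-k(s-2)}\le x/2$, so that $2^k\asymp x^{-1/(s-2)}$. For large $C_1$ we have $k\le k_n$. By (19), $2^k\ge cn^{1/(2s+3)}$. Since $p\log(eD_k/p)\ge\log(eD_k)$, the term $\log n$ in (17) can be absorbed into the constant.

By (15), each dyadic interval $I$ of level $k$ that meets $A_x$ contains a node with $|(H_k)_{bb}|\ge cx$. Also $2^k\int_I\rho\le x/C_2$. Choose one such node from each of these intervals. Call the resulting set $S$, and put $p=|S|$ and $q=p/D_k$. The Lebesgue measure of $A_x$ is at most $2dq$.

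Up to a matrix of rank at most $r$, $(H_k)_{SS}$ is the difference of the two nonnegative definite matrices generated by $R^*_{K,0}$ and $\bar R^*_{\bar K,0}$. By (13), their traces total at most $Cpx/C_2$. Thus (11) yields
$$cpx\le\sum_{b\in S}|(H_k)_{bb}|\le\|(H_k)_{SS}\|_*\le r\|(H_k)_{SS}\|_{\rm op}+Cpx/C_2.$$
Fix $C_2$ so that the last term is at most $cpx/2$. Applying (17) and the identity $2+5/(s-2)=1/g$, we get
$$\frac q{\log(e/q)}\le\frac{Cr^22^{5k}}{nx^2}\le C(x_*/x)^{1/g}.$$
Fix $\eta\in(2,1/g)$. Since $q^{1/(g\eta)}\le Cq/\log(e/q)$ on $(0,1]$, it follows that $|A_x|\le C(x_*/x)^\eta$. Therefore
$$\|h\|^2=\int_0^\infty2x\,|\{|h|>x\}|\,dx\le x_*^2+C_2^2\|\rho^*\|^2+C\int_{x_*}^\infty x(x_*/x)^\eta dx\le C(x_*^2+\|\rho\|^2).$$
Take the infimum over $K$ and $\bar K$. ∎

**Proof of Theorem 1.** By Lemma 1, (12) and truncation, the pointwise mean squared errors of $\hat\mu_0,\hat\mu_1,\hat v,\hat\gamma$ are at most
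$$C\{2^{3k_n}/n+2^{-2k_n(s-1)}\}\le Cn^{-2(s-1)/(2s+1)}\le Cn^{-2g}.$$
All estimators are uniformly bounded, and (2) and (3) are Lipschitz in their arguments on the ranges that occur. This proves (4).

Let $\vartheta$ be the true pair. The event $\vartheta\notin\mathcal C$ contributes at most $C/n$ to each squared risk. On its complement, $\Psi_q(\hat\vartheta_q)\le\Psi_q(\vartheta)+1/n$. Lemma 4 now gives (6), and Lemma 3 gives
$$\mathcal E(\hat G^{(1,1)})+\mathcal E(\hat G_z)\le C\{\Psi_1(\vartheta)+n^{-g}\}. \tag{20}$$

Write $J=2^j$, $M=2^k$, and let $E_{jk}$ be the $(j,k)$ term of $\Psi_1^2(\vartheta)$. Blocks with $j=0$ have bounded rank. By (9) and (11),
$$E_{jk}\le CJ^2\min(M^{2-2s},KM^3/n)+\mathbf 1_{\{j\ge1\}}J^2M^2\|Q_jR^*_{K,0}Q_k\|^2.$$
Summing geometric series on either side of $M=(n/K)^{1/(2s+1)}$ gives
$$\sum_{j\le k}J^2\min(M^{2-2s},KM^3/n)\le C\sum_k\min(M^{4-2s},KM^5/n)\le C(K/n)^{2g}. \tag{21}$$
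Together with (8), this proves (5). ∎

**Proof of Theorem 2, upper bounds.** The bound for $\beta$ is (4). For $w,V,R^2$, use (6) with $K=\lceil n^{g/(2g+a)}\rceil$. Since $\zeta_n\ge n^{-g}$, by (20) it remains to show $\sum_{j\le k}E_{jk}\le C\zeta_n^2$. From (9)–(11),
$$E_{jk}\le C\min(F_1,F_2),\qquad F_1=J^2M^{2-2s},\quad F_2=n^{-1/2}J^{2-s/2}M^{(5-s)/2}.$$

*Case $s\le s_0$.* This is equivalent to $gs\le1$, and implies $s<9/2$. For fixed $l=k-j$, $F_1$ decreases and $F_2$ increases geometrically in $k$. They cross at $M^{2s+1}=n2^{-ls}$, so the sum over $k$ is at most $Cn^{-2g}4^{-l(1-gs)}$. This is summable over $l\ge0$ if $s<s_0$. If $s=s_0$, the terms with $l\le\log_2n$ total at most $Cn^{-2g}\log n$. The others total at most $Cn^{-2}$, by the bound $F_1$.

*Case $s>s_0$.* Put $\bar a=\max(a,s-2)$. We claim that for all integers $r\ge1$,
$$E_{jk}\le C\frac{J^2M^3}n\big(r+yr^{-\bar a/2}\big),\qquad y=n^{1/2}J^{-1}M^{-(s+1)/2}. \tag{22}$$
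If $r\ge J$, this holds because the block has rank at most $CJ$. If $r<J$ and $\bar a=s-2$, it follows from the bound $F_2$, without (A4). If $r<J$ and $\bar a=a$, then $j\ge1$, and (7) and (A4) give
$$\operatorname{tr}(Q_jR^*_{r,0}Q_j)\le CJ^{-2}\int R_{r,1}\le CJ^{-2}r^{-a}.$$
By (9) and (10), $\|Q_jR^*_{r,0}Q_k\|_*\le CJ^{-1}r^{-a/2}M^{-s/2}$, and (11) yields (22).

Choose $r=\lceil y^\eta\rceil$ with $\eta=2/(\bar a+2)\le2/s$, and put $F_3=J^2M^3y^\eta/n$. Then
$$E_{jk}\le C\min(F_1,J^2M^3/n)+C\min(F_1,F_2,F_3).$$
By (21), the first terms sum to at most $Cn^{-2g}$. The functions $\log_2F_i$ are affine in $(j,k)$, with gradients
$$e_1=(2,\,2-2s),\qquad e_2=\big(2-\tfrac s2,\,\tfrac{5-s}2\big),\qquad e_3=\big(2-\eta,\,3-\tfrac{\eta(s+1)}2\big).$$
The determinants
$$\det(e_1,e_2)=1+4s-s^2,\quad \det(e_2,e_3)=-\tfrac{s-2}4\{2-\eta(s-3)\},\quad \det(e_3,e_1)=\eta(3s-1)-4s-2$$
are all negative. Hence zero is interior to the triangle with vertices $e_i$, and $\min_i\langle e_i,x\rangle\le-c|x|$ on $\mathbb R^2$.

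Let $(j_*,k_*)$ be the real solution of $M^s=J^{s+\theta}$ and $n=J^\theta M^{2s+1}$. Since $\theta\bar a=s-2$, at this point $y^\eta=J^\theta$ and $F_1=F_2=F_3=\zeta_n^2$. Consequently
$$\min(F_1,F_2,F_3)\le\zeta_n^2\,2^{-c|(j,k)-(j_*,k_*)|},$$
and the sum over $(j,k)$ is at most $C\zeta_n^2$. ∎

**Proof of Theorem 2, lower bounds.** We work in the Gaussian submodel named in the theorem. Throughout, $\delta>0$ is a small constant, and $c,C$ do not depend on it.

*Step 1: tools.* For centered normal laws with covariances $\Sigma,\bar\Sigma\ge I$, the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\bar\Sigma^{-1}(\Sigma-\bar\Sigma)\Sigma^{-1}(\Sigma-\bar\Sigma)\}\le\tfrac12\|\Sigma-\bar\Sigma\|^2.$$
Averaging over the design, the laws of the full sample satisfy
$$\mathrm{KL}(P_G,P_{\bar G})\le Cn(\|G-\bar G\|^2+\|v-\bar v\|^2). \tag{23}$$
We use two standard facts [Tsybakov (2009), Chapter 2].

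- *Fano.* For large $M$ there is a set $\Omega\subset\{0,1\}^M$ with at least $2^{M/8}$ elements and pairwise Hamming distances at least $M/8$. Suppose that $\mathrm{KL}(P_\omega,Q)\le M/100$ for some law $Q$ and all $\omega\in\Omega$. Then the maximal risk is at least $c$ times the smallest distance between the targets.
- *Assouad.* Suppose that neighboring vertices of a hypercube of hypotheses have divergence at most $1$. Then, under the uniform prior, any procedure misclassifies each coordinate with probability at least $c$.

Steps 3 and 4 use kernels $G(t,u)=1+tu+\delta\Delta(t,u)$. Here $\Delta$ is nonnegative definite, its range is orthogonal to affine functions, and for some $r\ge1$,
$$\operatorname{rank}\Delta\le2r,\qquad \|\Delta\|_{C^s}\le C,\qquad \Delta(t,t)+\Delta^{(1,1)}(t,t)\le Cr^{-a}. \tag{24}$$
Such kernels give models in $\mathcal P(s,a)$ for small $\delta$. Conditions (A1)–(A3) are immediate. The two leading eigenpairs are those of $1+tu$. So $R_{K,0}+R_{K,1}$ is at most $4$ for $K=1$, at most $C\delta r^{-a}$ for $2\le K<2r+2$, and zero afterwards. This gives (A4).

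For a function $\psi$ supported in $[0,1]$, we write $q_l(t)=\psi(2Mt-M-l+1)$, $1\le l\le M$. These functions have essentially disjoint supports in $[1/2,1]$.

*Step 2: the coefficient $\beta$.* Take any smooth $\psi\ne0$ and $M=\lceil n^{1/(2s+1)}\rceil$. For $\omega\in\Omega$, let $f_\omega=\delta M^{-s}\sum_l\omega_lq_l$ and
$$G_\omega(t,u)=\{1+f_\omega(t)\}\{1+f_\omega(u)\}+tu.$$
These kernels have rank two and give models in $\mathcal P(s,a)$. By (23), their divergence from the model with kernel $1+tu$ is at most $C\delta^2M$. Uniformly in $t$,
$$\beta_\omega(t)=\frac{t+f_\omega'(t)}{1+t^2}+O(\delta M^{-s}).$$
The targets are thus separated by $c\delta M^{1-s}$, and Fano's inequality gives the claim.

*Step 3: the kernels $G^{(1,1)}$ and $G_z$.* Let $\psi_0\in C^d$ be a Daubechies wavelet with at least three vanishing moments, supported in $[0,2^{j_1}]$ for an integer $j_1$. Take $\psi(x)=\int_0^x\psi_0(2^{j_1}y)\,dy$. Then $\psi\in C^{d+1}$ is supported in $[0,1]$ and orthogonal to affine functions. The functions $\psi'(2^jt-l)$, $j,l\in\mathbb Z$, are mutually orthogonal.

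For a power of two $r$, let $M=M_r$ be the largest power of two not exceeding $(n/r)^{1/(2s+1)}$. Let $J=J_r$ be the largest power of two not exceeding $Mr^{-1/s}$. Then
$$rJ^s\asymp M^s,\qquad rM^{2s+1}\asymp n,\qquad JM^{1-s}\asymp n^{-g}r^{g-1/s}.$$
Moreover $r\le J^\theta$ whenever $r\le r_n:=cn^{s\theta/\{s(2s+1)+\theta(3s+1)\}}$, and $J_r\to\infty$ uniformly over such $r$. Define a set $\mathcal R$ as follows.

- If $s<s_0$, let $\mathcal R=\{1\}$.
- If $s>s_0$, let $\mathcal R$ consist of the largest power of two not exceeding $r_n$.
- If $s=s_0$, let $\mathcal R$ consist of all powers of $2^{j_2}$ not exceeding $r_n$. The fixed integer $j_2$ is chosen so large that $J_r$ and $M_r$ are strictly decreasing on $\mathcal R$.

In every case $\sum_{r\in\mathcal R}J_r^2M_r^{2-2s}\asymp\zeta_n^2$.

For $r\in\mathcal R$, split the $J$ functions $\psi(2Jt-b+1)$, $1\le b\le J$, into $r$ equal groups. Let $p_i$ be the sum of the $i$th group; it is supported in $[0,1/2]$. For signs $\omega_{ril}=\pm1$, put
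$$f_{ri}=J^{-s/2}p_i+(rM^s)^{-1/2}\sum_{l=1}^M\omega_{ril}q_l,\qquad \Delta=\sum_{r\in\mathcal R}\sum_{i=1}^rf_{ri}\otimes f_{ri}.$$

We verify (24) with $\bar r=\max\mathcal R$ in place of $r$. The rank is at most $2\bar r$. The diagonal expression is at most $C\sum_rJ_r^{2-s}\le C\bar r^{-a}$, because $a\theta\le s-2$.

For the Hölder norm, split the $r$th summand into its part on $[0,1/2]^2$ and the rest. Derivatives of order $\nu\le d+1$ of these parts are bounded by $CB^{\nu-s}$, with $B=J_r$ and $B=M_r$ respectively. Increments of derivatives of order $d$ over a distance $x$ are therefore at most $C\min(B^{d-s},xB^{d+1-s})\le Cx^{s-d}$. When $s=s_0$, which is not an integer, the same bound holds after summing these minima over distinct powers of two $B$. Thus $\|\Delta\|_{C^s}\le C$.

The diagonal $\Delta(t,t)$ does not depend on the signs, so neither do $v$ and $\beta$. Flipping $\omega_{ril}$ changes $\Delta$ by $\pm2(f\otimes y+y\otimes f)$, where $y=(rM^s)^{-1/2}q_l$ and $f=f_{ri}-\omega_{ril}y$. Here $\|f\|^2\le CM^{-s}$ and $\|y\|^2\le CM^{-s-1}/r$. By (23), neighbors have divergence at most $C\delta^2\le1$.

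On the rectangle $[0,1/2]\times[1/2,1]$,
$$G^{(1,1)}=1+\delta\sum_{r,i,l}\omega_{ril}(rJ^sM^s)^{-1/2}\,p_i'\otimes q_l'.$$
The functions in this sum are orthogonal. For each $r$ there are $rM$ of them, each with squared norm of order $J^2M^{1-2s}/r$. Project an estimator onto them and apply Assouad's bound to the signs of its coefficients. The resulting risk is at least $c\delta\zeta_n$.

By (3), on the same rectangle $G_z-G^{(1,1)}$ equals a function free of the signs plus a term that is uniformly $O(\max_rM_r^{1-s})=o(\zeta_n)$. The lower bound therefore holds for $G_z$ as well.

*Step 4: the functions $w$, $V$ and $R^2$.* Let
$$M=\lceil n^{1/\{2s+1+\min(1,2\theta)\}}\rceil,\qquad r=\lfloor M^{\min(1/2,\theta)}\rfloor.$$
Then $r^2\le M$, $r^a\le M^{s-2}$ and $n\asymp r^2M^{2s+1}$. Take a smooth $\psi_1\ne0$ supported in $(0,1)$, and set $\psi(x)=\psi_1(3x)-2\psi_1(3x-1)+\psi_1(3x-2)$. For $\omega\in\Omega$, put
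$$q_{l1}(t)=q_l(t)\cos(12\pi M\omega_lt),\qquad q_{l2}(t)=q_l(t)\sin(12\pi M\omega_lt).$$
Both are second differences with step $1/(6M)$, hence orthogonal to affine functions. For an $M\times r$ matrix $U$ with entries $\pm r^{-1/2}$, define
$$f_{ix}=M^{-s/2}\sum_lU_{li}q_{lx},\qquad \Delta_U=\sum_{i=1}^r\sum_{x=1}^2f_{ix}\otimes f_{ix}.$$
The matrix $UU^T$ has unit diagonal and entries in $[-1,1]$. Consequently $\|\Delta_U\|_{C^s}\le C$, $|\Delta_U|\le CM^{-s}$, and
$$\Delta_U(t,t)=M^{-s}\sum_lq_l^2(t),\qquad \Delta_U^{(1,1)}(t,t)=M^{-s}\sum_l\{q_l'(t)^2+(12\pi M)^2\omega_lq_l^2(t)\}.$$
So (24) holds. The functions $v$ and $\gamma$ depend on neither $\omega$ nor $U$, and $w$ depends only on $\omega$. Distinct $\omega\in\Omega$ give functions $w$ at distance at least $c\delta M^{2-s}$. By (2), the same separation holds for $V$. It also holds for $R^2$, because $\gamma\ge1/4$ on $[1/2,1]$. This separation has the claimed order, so it remains to verify the divergence condition.

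We do so after mixing over $U$. If the entries of $U$ have independent fair signs, then $\|U\|_{\rm op}^2\le CM/r$ with probability at least $1/2$ [Vershynin (2018), Theorem 4.4.5]. Let $\Pi$ be the law of $U$ conditioned on this event. The targets do not depend on $U$, so Fano's inequality may be applied to the $\Pi$-mixtures. The term $1+tu$ corresponds to adding an independent random line to each subject, which cannot increase divergences. We therefore omit it.

Let $P_\omega$ be the resulting mixture law of the sample. Under $Q$, keep the same design and let the observations be conditionally independent $N(0,\tau(T_{ij}))$, where $\tau(t)=1+\delta\Delta_U(t,t)$. This law depends on neither $\omega$ nor $U$.

Given $U$ and the times of one subject, its observations divided by $\sqrt\tau$ have covariance $I+B_U$. The matrix $B_U$ has zero diagonal and entries of order at most $M^{-s}$. For two matrices $U,\bar U$, Gaussian integration shows that the product of the two likelihood ratios has conditional $Q$-expectation
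$$\det(I-B_UB_{\bar U})^{-1/2}\le1+\tfrac12\operatorname{tr}(B_UB_{\bar U})+CM^{-4s}.$$
Averaging over the times gives
$$E\operatorname{tr}(B_UB_{\bar U})=\delta^2N(N-1)\iint\frac{\Delta_U\Delta_{\bar U}}{\tau\otimes\tau}=\delta^2N(N-1)M^{-2s-2}\sum_{x,y=1}^2\|U^T\Lambda_{xy}\bar U\|^2.$$
Here $\Lambda_{xy}$ is diagonal, with bounded entries $M\int q_{lx}q_{ly}/\tau$. Since $nM^{-4s}\to0$ and $nM^{-2s-2}\asymp r^2/M$,
$$\int\Big(\frac{dP_\omega}{dQ}\Big)^2dQ\le2\,E_{\Pi\otimes\Pi}\exp\Big(\sum_{i=1}^r\xi_i^TA_U\xi_i\Big),\qquad A_U=\frac{C\delta^2r}M\sum_{x,y}\Lambda_{xy}UU^T\Lambda_{xy},$$
where the $\xi_i$ are the columns of $\sqrt r\,\bar U$. On the support of $\Pi$, the matrix $A_U$ is nonnegative definite, with $\|A_U\|_{\rm op}\le C\delta^2\le1/4$ and $\operatorname{tr}A_U\le C\delta^2r$.

At the cost of a factor $2$, take the $\xi_i$ to be independent vectors of fair signs. With $W$ a standard normal vector, the inequality $\cosh x\le e^{x^2/2}$ gives
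$$Ee^{\xi^TA_U\xi}=Ee^{\sqrt2\,W^TA_U^{1/2}\xi}\le Ee^{W^TA_UW}=\det(I-2A_U)^{-1/2}\le e^{2\operatorname{tr}A_U}.$$
By Jensen's inequality,
$$\mathrm{KL}(P_\omega,Q)\le\log\int(dP_\omega/dQ)^2dQ\le\log4+C\delta^2r^2.$$
Since $r^2\le M$, this is at most $M/100$ for small $\delta$ and large $n$. Fano's inequality completes the proof. ∎

## References

Aue, A., Hörmann, S. and Ofner, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* **161** 781–815.

Cohen, A. (2003). *Numerical Analysis of Wavelet Methods.* North-Holland.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statist. Sinica* **28**. arXiv:1707.04360.

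Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

Kadota, T. T. (1967). Term-by-term differentiability of Mercer's expansion. *Proc. Amer. Math. Soc.* **18** 69–72.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2016). Estimation of low-rank covariance function. *Stochastic Process. Appl.* **126**. arXiv:1504.03009.

Koltchinskii, V. and Rangel, P. (2013). Low rank estimation of smooth kernels on graphs. *Ann. Statist.* **41** 604–640.

Liu, B. and Müller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. *J. Amer. Statist. Assoc.* **104** 704–717.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

Mohammadi, N., Santoro, L. and Panaretos, V. M. (2024). Nonparametric estimation for SDE with sparsely sampled paths: An FDA perspective. *Stochastic Process. Appl.* **167**. arXiv:2110.14433.

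Müller, H.-G. and Yao, F. (2010). Empirical dynamics for longitudinal data. *Ann. Statist.* **38** 3458–3486.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

Verzelen, N., Tao, W. and Müller, H.-G. (2012). Inferring stochastic dynamics from functional data. *Biometrika* **99** 533–550.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.
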